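# Sample-Level Meta-Stability: Counterexamples and Exact Generalization Rates under Finite $L_p$ Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Bonnerjee, Han and Wu (2026) proposed to analyze a meta-learner through its sensitivity $\beta$ to a single sample of a single training task, using envelopes with only a finite $L_p$ moment. We determine what this hypothesis guarantees. Their meta-learning bound is false, even when all tasks coincide. For $p>2$ we replace it by upper and lower bounds that match in every parameter, up to constants depending on $p$. With $n$ samples per task, the worst-case gap on the training tasks has a bias $n\beta$, but its exponential tail has scale only $\sqrt n\,\beta$ and becomes sub-Gaussian further out. This improves the best bounds available from uniform stability by a factor of up to $\sqrt n$. A polynomial tail is unavoidable for two of the three envelopes and never arises from the meta-stability envelope. For bounded envelopes, the same rate holds on new tasks when the tasks are within total variation distance $n^{-1/2}$, and we find the exact rate at every larger distance.

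## 1 Introduction

A learning algorithm whose loss barely depends on any one training point cannot overfit by much (Bousquet and Elisseeff, 2002). For a single task with bounded loss, this principle is now quantitatively complete. After the work of Feldman and Vondrák (2018, 2019) and Bousquet et al. (2020), Nguyen-Cung and Nguyen (2026a) showed that uniform stability $\gamma$ contributes $O(\gamma\log(1/\delta))$ to the gap at confidence $1-\delta$. Dewasurendra (2026) showed that this is optimal.

A meta-learner sees $m$ tasks with $n$ samples each. The usual analysis treats a whole task as one training point (Maurer, 2005). Lei et al. (2026) instead perturb one sample within one task, and allow its effect to be heavy-tailed. They state a Gaussian-plus-polynomial bound under this assumption, and ask for lower bounds showing when polynomial terms are necessary. The single-task theory does not settle this setting. It sees only that a task can move the loss by $n\beta$, although a typical task moves it by $\sqrt n\,\beta$. We show that both scales appear in the answer.

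### 1.1 Main Contributions

- In Section 3.1 we give two counterexamples to Theorem 3.14 of Lei et al. (2026). In Sections 3.2 and 3.3 we find the correct rates. In the usual normalization they read as follows.

  **Theorem 1.1** (Theorems 3.4 and 3.7, informal). *Let the meta-stability, within-task stability and test-sample stability coefficients be $\beta$, $1/n$ and $1$, with envelopes of unit $L_p$ norm, $p>2$. Put $N=mn$ and $t=\log(1/\delta)\le N$. The worst-case gap on the training tasks, at confidence $1-\delta$, has order*
  $$\min\Big\{1,\ n\beta+\min\big(\sqrt n\,\beta t,\sqrt{\beta t}\big)\Big\}+\frac1n+\sqrt{\frac tN}+\frac{(N/\delta)^{1/p}}N .$$
  *For bounded envelopes the last term is absent. If the tasks are then within total variation distance $\rho$, passing to a new task adds exactly the order $\rho\min\{1,n\beta t+\sqrt{t/m}\}$.*

- In Section 2 we prove the two probabilistic tools behind these rates. One is a logarithm-free concentration inequality that needs only sub-Gaussian increments in place of bounded differences. The other is an anti-concentration bound that produces all the nonlinear tail examples.

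### 1.2 Related Work

**Algorithmic Stability and Generalization.** Nguyen-Cung and Nguyen (2026b) extend the logarithm-free bound to Hilbert spaces and unequal sensitivities, still measured in the supremum norm. Kontorovich (2014) allows unbounded envelopes with sub-Gaussian tails. Yuan and Li (2023) treat $L_q$-stability. With only $p$ moments, their approach gives a stability term of order $\beta\delta^{-1/p}\log m$.

**Lower Bounds.** Liu and Lu (2020) proved tightness of uniform stability at constant confidence. Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b) did so at all confidence levels. These results concern one task and bounded losses.

**Meta-Learning.** Chen et al. (2020) and Guan et al. (2022) develop task-level stability, and Wang and Arora (2024) introduce uniform meta-stability. Fallah et al. (2021) separate recurring from unseen tasks and measure task similarity in total variation. We adopt both devices.

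## 2 Main Results

### 2.1 Preliminaries

For independent $Z_1,\dots,Z_k$ and $I\subseteq[k]$, let $\mathbb E_I$ denote integration over $(Z_i)_{i\in I}$. We write $\|\cdot\|_q$ for the $L_q$ norm. Constants hidden by $\lesssim$ depend only on $p$, and are universal in all lower bounds.

### 2.2 Concentration and Anti-Concentration Inequalities

**Theorem 2.1.** *Let $g_1,\dots,g_k$ be integrable functions of independent $Z_1,\dots,Z_k$, with $\mathbb E_{\{j\}}g_j=0$. Suppose that, for some $\sigma>0$,*
$$\|g_j-\mathbb E_Ig_j\|_q\le\sigma\sqrt{q|I|}\qquad\text{for all } j,\quad I\subseteq[k]\setminus\{j\},\quad q\ge2. \tag{1}$$
*Then $T=\sum_j(g_j-\mathbb E[g_j\mid Z_j])$ satisfies $\mathbb E\exp(|T|/(150k\sigma))\le4$. In particular, $\|T\|_q\lesssim qk\sigma$ for $q\ge2$.*

**Remark 2.2.** Bounded differences of size $\gamma$ give (1) with $\sigma\asymp\gamma$. This recovers the theorem of Nguyen-Cung and Nguyen (2026a) up to constants. If each $Z_i$ consists of $n$ independent samples of influence $\beta$, then $\gamma$ can be $n\beta$, while (1) holds with $\sigma\asymp\sqrt n\,\beta$.

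The second tool shows that the largest of many sums has a fair chance of leading by a wide margin.

**Theorem 2.3.** *Let the rows $(c_j,Y_{j1},Y_{j2},\dots)$, $j\in[m]$, be i.i.d. Given $c_j$, let the entries $Y_{jk}\in[0,1]$, $k\ge1$, be i.i.d. Assume that $\mathbb EY_{11}\le1/2$, and that $\mathbb P(Y_{11}=1\mid c_1)\ge\pi>0$ with probability at least $0.99$. Put $U_k=\sum_jY_{jk}$. For every integer $1\le l\le m/400$ there is $d\ge2$ such that, with probability at least $(\pi/40)^l$, some $k\le d$ satisfies*
$$U_k\ge0.6m\qquad\text{and}\qquad U_k-\max_{k'\le d,\ k'\ne k}U_{k'}\ge l/10. \tag{2}$$

## 3 Applications

Tasks $\mathcal D_1,\dots,\mathcal D_m$ are drawn i.i.d. from $\mu$. Given the tasks, the datasets $\mathcal S_j=(z_j^1,\dots,z_j^n)\sim\mathcal D_j^n$ are independent, and $\mathbb S=(\mathcal S_1,\dots,\mathcal S_m)$. Write
$$L(\mathbb S;\mathcal S,z)=\ell(A(\mathbb S)(\mathcal S),z)$$
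for the loss at $z$ after meta-training on $\mathbb S$ and adapting to $\mathcal S$. Every nonnegative measurable $L$ arises in this way: output the predictor $L(\mathbb S;\mathcal S,\cdot)$, and use absolute loss with label zero.

Let $\widehat R=N^{-1}\sum_{j,i}L(\mathbb S;\mathcal S_j,z_j^i)$, where $N=mn$, and let $\bar L(\mathbb S;\mathcal D)=\mathbb E_{(\mathcal S,z)\sim\mathcal D^{n+1}}L(\mathbb S;\mathcal S,z)$. We study the gaps
$$\Delta_{\rm seen}=\widehat R-\frac1m\sum_j\bar L(\mathbb S;\mathcal D_j),\qquad \Delta_{\rm new}=\widehat R-\mathbb E_{\mathcal D\sim\mu}\bar L(\mathbb S;\mathcal D).$$
They coincide when $\mu$ is a point mass. The next assumption is Assumption 3.12 of Lei et al. (2026), with the moment conditions left to each statement.

**Assumption 3.1.** There are measurable $H,G,M:\mathcal Z^2\to\mathbb R_+$ such that, whatever the other arguments, replacing one entry $y$ by $y'$ changes $L(\mathbb S;\mathcal S,z)$ by at most

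1. $\beta H(y,y')$ if the entry belongs to $\mathbb S$;
2. $\beta'G(y,y')$ if it belongs to $\mathcal S$;
3. $\beta''M(y,y')$ if it is $z$.

Throughout, $0<\delta\le e^{-7}$, $t=\log(1/\delta)$, $\kappa=n\beta'+\beta''$, and
$$\varepsilon_\infty(k)=\min\{1,\sqrt{t/k}\},\qquad \varepsilon_p(k)=\varepsilon_\infty(k)+k^{-1}(k/\delta)^{1/p}\quad(p<\infty).$$

We call $\Psi$ the *exact rate* of a gap $\Delta$ over a class of problems if there are constants $C_p,c>0$ such that, for all $m,n\ge1$, all $\beta,\beta',\beta''\ge0$ and all $\delta$:

- every problem in the class has $\mathbb P(|\Delta|>C_p\Psi)\le\delta$;
- some problem in the class has $\mathbb P(\Delta\ge c\Psi)>\delta$.

The latter problem may depend on $\delta$. All our examples are deterministic and permutation-invariant. Each has bounded $L$, so replacing $L$ by $\sup L-L$ gives the same lower bound for $-\Delta$.

### 3.1 Two Counterexamples

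Theorem 3.14 of Lei et al. (2026) asserts that
$$\mathbb P\big(\Delta_{\rm new}\ge y+\mathbb E[\beta H+\beta'G]\big)\le c_1V_p\,y^{-p}+2e^{-c_2y^2/V_2}, \tag{3}$$
where $V_q=N\,\mathbb E|\beta H|^q+nm^{1-q}\,\mathbb E|\beta'G|^q+N^{1-q}\,\mathbb E|\beta''M|^q$. The moments are taken over two samples from the same random task.

**Proposition 3.2.**

*(a) Let the only task be uniform on $[0,1]$. Let $L$ be $\min\{\beta,\beta'\}$ times the number of distinct points common to $\mathcal S$ and $\mathbb S$. Assumption 3.1 holds with $H=G=1$ and $M=0$, and $\Delta_{\rm new}=n\min\{\beta,\beta'\}$ almost surely.*

*(b) For any $B,\beta,\beta''>0$, there is a problem satisfying Assumption 3.1 in which every moment in (3) vanishes and $\Delta_{\rm new}=B$ almost surely.*

**Remark 3.3.** In (a), take $\beta=\beta'=1/n$ and $m=o(n)$. The loss lies in $[0,1]$ and the gap is $1$, while $V_2,V_p\to0$. Thus (3) fails for i.i.d. data and bounded losses. Part (b) shows that within-task moments alone give no control of $\Delta_{\rm new}$.

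The proof of (3) charges the replacement of a whole task at the average of its $n$ envelopes, where their sum is needed. It also treats the $N$ samples as independent, which holds only given the tasks. The general concentration inequality of Lei et al. is not affected.

### 3.2 Training Tasks

Here we condition on the tasks.

**Theorem 3.4.** *Let $2<p\le\infty$. Consider the problems with fixed tasks that satisfy Assumption 3.1 and*
$$\frac1m\sum_j\mathbb E_{y,y'\sim\mathcal D_j}F(y,y')^p\le1\qquad\text{for }F\in\{H,G,M\},$$
*read as $F\le1$ when $p=\infty$. The exact rate of $\Delta_{\rm seen}$ is*
$$\Psi_p=n\min\{\beta,\beta'\}+\min\big\{\sqrt n\,\beta t,\ \sqrt{n\beta\beta't},\ n\beta'\big\}+\min\{\beta t+\beta',\beta''\}+\kappa\,\varepsilon_p(N).$$
*The lower bound holds with all tasks equal.*

**Remark 3.5** (The polynomial term). Inverting (3) gives the polynomial term $\beta(N/\delta)^{1/p}+\kappa N^{-1}(N/\delta)^{1/p}$. By Theorem 3.4, the second summand is necessary and the first can be deleted. This answers the lower-bound question of Lei et al. in this setting.

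Taking $n=1$ and $\beta'=0$ gives their single-task setting. Its exact rate is $\min\{\beta t,\beta''\}+\beta''\varepsilon_p(m)$, so the condition $\beta\ll m^{-1/2}$ in their Remark 3.5 is unnecessary.

**Remark 3.6** (Comparison). Table 1 lists the contribution of $\beta$ when there is one task, $\beta'=1/n$ and $\beta''=1$. The first four rows use bounded envelopes and task-level stability $n\beta$.

*Table 1. Contribution of meta-stability to the gap, before capping at $1$.*

| Result | Contribution |
|---|---|
| Maurer (2005) | $n\beta\sqrt{mt}$ |
| Feldman and Vondrák (2018) | $\sqrt{n\beta t}$ |
| Bousquet et al. (2020) | $n\beta t\log m$ |
| Nguyen-Cung and Nguyen (2026a,b) | $n\beta t$ |
| Lei et al. (2026), refuted above | $\beta\sqrt{Nt}+\beta(N/\delta)^{1/p}$ |
| **Theorem 3.4, upper and lower bound** | $n\beta+\min\{\sqrt n\,\beta t,\sqrt{\beta t}\}$ |

### 3.3 New Tasks

By Proposition 3.2(b), new tasks need a further hypothesis. We treat two.

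**Theorem 3.7.** *Let $0\le\rho\le1$. Consider the problems that satisfy Assumption 3.1 with $H,G,M\le1$, and whose $\mu$ is carried by a set of total variation diameter at most $\rho$. With constants independent of $\rho$, the exact rate of $\Delta_{\rm new}$ is $\Psi_\infty+\Xi_\rho$, where*
$$\Xi_\rho=n\rho\min\{\beta t,\beta'\}+\rho\min\{n\rho\beta t,\beta''\}+\kappa\rho\,\varepsilon_\infty(m).$$

**Remark 3.8.** Comparing term by term gives $\Xi_{1/\sqrt n}\le\Psi_\infty$. Heterogeneity up to $n^{-1/2}$ therefore costs nothing. Beyond that level, the sampling error at fixed confidence has order $\kappa\rho/\sqrt m$. Hence no bound with sampling term $(mn)^{-1/2}$ holds for all $\mu$.

**Corollary 3.9.** *Let $2<p\le\infty$. Consider the problems satisfying Assumption 3.1 whose envelopes have $L_p$ norm at most $1$, both for two samples from one random task and for samples from two independent tasks. The exact rate of $\Delta_{\rm new}$ is*
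$$\min\{\beta',\beta''\}+\min\{n\beta t,\kappa\}+\kappa\,\varepsilon_p(m).$$

For unrelated tasks, then, sample-level stability $\beta$ is worth exactly as much as task-level stability $n\beta$.

## 4 A Worked Example

Take one task, bounded envelopes, $m=n^3$ and $(\beta,\beta',\beta'')=(n^{-2},n^{-1},1)$. Theorem 3.4 gives three regimes.

| Range of $t$ | Exact rate | Best earlier valid bound in Table 1 |
|---|---|---|
| $7\le t\le\sqrt n$ | $1/n$ | $t/n$ |
| $\sqrt n\le t\le n$ | $t/n^{3/2}$ | $t/n$ |
| $n\le t\le n^2$ | $\sqrt t/n$ | $1$ |

The exponential regime comes before the sub-Gaussian one, which reverses their order in Bernstein's inequality.

## 5 Conclusion and Future Works

Sample-level meta-stability does not reduce the worst-case bias below its task-level value. For similar tasks it does reduce the deviations, and Theorems 3.4 and 3.7 give the exact amount.

Three questions remain: **(i)** our upper bounds do not cover the endpoint $p=2$; **(ii)** the dependence on $\rho$ is determined only for bounded envelopes; **(iii)** our examples are built to overfit, and particular convex meta-learners may do better.

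# Appendices

## A Technical Novelty Compared to Existing Literature

Counting fixed points of a random map on the cube, and reaching general product spaces through two copies, are ideas of Nguyen-Cung and Nguyen (2026a). They bound the count uniformly. Lemma B.1 keeps it inside the expectation, which is why moment hypotheses suffice. The dyadic scheme of Bousquet et al. (2020) also works with moments, but costs a logarithm.

The tilting step in Lemma C.1 adapts the privacy-based argument of Feldman and Vondrák (2018), adding a transportation inequality within each task.

Rewarding one extreme feature among many through a ramp follows Dewasurendra (2026). Theorem 2.3 extends this mechanism to features that are rare within a task, or dependent through the task. Optimizing their rarity produces the term $\sqrt{n\beta\beta't}$.

## B Proofs of Theorems in Section 2

### B.1 Technical Lemmas

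We use the following standard facts (Boucheron et al., 2013). If $F$ has bounded differences $c_i$ under a product measure $P$, and $v=\sum c_i^2$, then for $q\ge2$,
$$\operatorname{Var}F\le v/4,\qquad \|F-\mathbb EF\|_q\lesssim\sqrt{qv},\qquad |\mathbb E_QF-\mathbb E_PF|\le\sqrt{v\,\mathrm{KL}(Q\|P)/2}. \tag{4}$$
For independent $\xi_i\ge0$, the Bernstein and Rosenthal inequalities give
$$\Big\|\sum\xi_i\Big\|_q\lesssim\sum\mathbb E\xi_i+q\max_i\|\xi_i\|_\infty,\qquad \Big\|\sum\xi_i\Big\|_p\lesssim\sum\mathbb E\xi_i+\Big(\sum\mathbb E\xi_i^p\Big)^{1/p}. \tag{5}$$

For $x\in\{\pm1\}^V$, let $x^I$ be $x$ with the coordinates in $I$ flipped.

**Lemma B.1.** *Let $V$ be finite, let $u_a:\{\pm1\}^V\to\mathbb R$ for $a\in V$, and let $\lambda>0$. Put*
$$K(x)=\sum_{I\subseteq V}\prod_{a\in I}2\lambda|u_a(x)-u_a(x^I)|\ \ge1.$$
*For uniform $x$,*
$$\mathbb E\Big[K(x)^{-1}\exp\Big(\lambda\sum_ax_au_a(x)-\frac{\lambda^2}2\sum_au_a(x)^2\Big)\Big]\le1.$$

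*Proof.* Let $\xi_a$ be i.i.d. with distribution function $\Phi(s)=e^s/(2\cosh s)$. This law is symmetric, $\Phi(s)\ge\frac12e^{s-s^2/2}$, and $\log\Phi$ is $2$-Lipschitz. Let $E_x$ be the event that $x_a(\lambda u_a(x)+\xi_a)>0$ for all $a$, and let $\mathcal N=\sum_x\mathbf 1_{E_x}$. Then
$$\mathbb P(E_x)=\prod_a\Phi(\lambda x_au_a(x)).$$

Given $E_x$, the $\xi_a$ remain independent. For $a\in I$, the event $E_{x^I}$ requires $-x_a\xi_a>\lambda x_au_a(x^I)$. This has conditional probability
$$\Big(1-\frac{\Phi(\lambda x_au_a(x^I))}{\Phi(\lambda x_au_a(x))}\Big)_+\le2\lambda|u_a(x)-u_a(x^I)|.$$
Hence $\mathbb E[\mathcal N\mid E_x]\le K(x)$. By Jensen's inequality,
$$1\ge\mathbb P(\mathcal N\ge1)=\sum_x\mathbb P(E_x)\,\mathbb E[\mathcal N^{-1}\mid E_x]\ge\sum_x\frac{\mathbb P(E_x)}{K(x)}.$$
Now insert the lower bound on $\Phi$. ∎

**Lemma B.2.** *If $X\sim\mathrm{Bin}(k,1/2)$ and $1\le s\le k$, then $\mathbb P(X\ge k/2+\sqrt{ks}/8)>e^{-3s}$.*

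*Proof.* Split $k$ random signs into $\lfloor s\rfloor$ groups, each of size at least $k/(2\lfloor s\rfloor)$. By the Paley–Zygmund inequality and symmetry, a sum of $l$ signs is at least $\sqrt l/2$ with probability at least $3/32>e^{-3}$. If this occurs in every group, the total is at least $\sqrt{k\lfloor s\rfloor/8}\ge\sqrt{ks}/4$. ∎

### B.2 Proof of Theorem 2.1

Subtracting $\mathbb E[g_j\mid Z_j]$ from $g_j$ preserves the hypotheses, so assume that it vanishes. Then (1) gives $\|g_j\|_q\le\sigma\sqrt{qk}$.

Take independent copies $Z^+,Z^-$ of $Z$ and independent uniform signs $x$. Put $Z^x=(Z_i^{x_i})_i$ and
$$u_j(x)=x_j\big[g_j(Z^x)-g_j(Z^{x^{\{j\}}})\big],\qquad U=\sum_jx_ju_j(x).$$
Since $\mathbb E[U\mid x,Z^x]=T(Z^x)$, Jensen's inequality reduces the claim to the same bound for $U$.

The function $u_j$ does not depend on $x_j$. For $j\in I$, the difference $u_j(x)-u_j(x^I)$ is therefore a signed sum of two changes of $g_j$, each caused by resampling the coordinates $I\setminus\{j\}$. By (1), its $L_{|I|}$ norm is at most $4\sigma|I|$. With $\lambda=1/(50k\sigma)$, Hölder's inequality gives
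$$\mathbb EK\le\sum_{l\ge0}\binom kl(8\lambda\sigma l)^l\le\sum_{l\ge0}(8e/50)^l\le2.$$

Next, $\Lambda=\frac{\lambda^2}2\sum_ju_j^2$ satisfies $\|\Lambda\|_l\le4l\lambda^2\sigma^2k^2=l/625$ for integers $l\ge1$. Hence $\mathbb Ee^\Lambda\le2$. Apply Lemma B.1 conditionally on $Z^\pm$, and then Hölder's inequality:
$$\mathbb Ee^{\lambda U/3}\le\big(\mathbb E[e^{\lambda U-\Lambda}/K]\cdot\mathbb EK\cdot\mathbb Ee^\Lambda\big)^{1/3}\le4^{1/3}.$$
The same holds for $-U$, and $2\cdot4^{1/3}<4$. ∎

### B.3 Proof of Theorem 2.3

Call row $j$ *good* if $\mathbb P(Y_{j1}=1\mid c_j)\ge\pi$. Put $U_d^*=\max_{k\le d}U_k$, and note that $m\ge400$.

Almost surely some column equals $1$ on all good rows, so $\lim_d\mathbb EU_d^*\ge0.99m$. Also $\mathbb EU_1^*\le m/2$ and
$$\mathbb EU_{d+1}^*-\mathbb EU_d^*\le\mathbb E|U_{d+1}-U_1|\le\sqrt m\le0.05m.$$
We may thus fix $d\ge2$ with $\mathbb EU_d^*\in[0.65m,0.7m]$.

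Let $E$ be the event that $U_d^*\in[0.6m,0.75m]$ and at most $0.05m$ rows are not good. By (4) and the Chebyshev and Markov inequalities, $\mathbb P(E)\ge1-\frac14-\frac15>\frac12$. On $E$, the first maximizing column has at most $0.84m$ entries above $0.9$. It therefore has at least $0.1m$ entries that lie in good rows and are at most $0.9$.

For $|I|=l$, let $E_{k,I}$ be the event that $E$ holds, $k$ is the first maximizer, and every $j\in I$ is good with $Y_{jk}\le0.9$. Then
$$\binom ml^{-1}\sum_{k,I}\mathbb P(E_{k,I})\ge\frac12\Big(\frac{0.1m-l}m\Big)^l\ge40^{-l}.$$

Let $E_k'$ be the event (2). Fix $k$ and $I$, and resample $(Y_{jk})_{j\in I}$ given $(c_j)_j$. This preserves the law of the array. On $E_{k,I}$, all resampled entries equal $1$ with conditional probability at least $\pi^l$, and the new array then satisfies $E_k'$. Hence $\mathbb P(E_k')\ge\pi^l\,\mathbb P(E_{k,I})$. Average over $I$ and sum over the disjoint events $E_k'$. ∎

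## C Proofs of Theorems in Section 3

### C.1 Proof of Proposition 3.2

(a) Replacing one entry removes at most one common point and adds at most one, so the count changes by at most $1$. Almost surely, each $\mathcal S_j$ shares $n$ points with $\mathbb S$, and a fresh dataset shares none.

(b) Let each task be a point mass at a uniform point of $[0,1]$, and let $L=B\,\mathbf 1\{z\in\mathbb S\}$. Take $G=0$ and $\beta H=\beta''M=B\,\mathbf 1\{y\ne y'\}$. These envelopes vanish within every task. The empirical risk is $B$ and the new-task risk is $0$. ∎

### C.2 Proof of Theorem 3.4: Lower Bound

It suffices to attain each term of $\Psi_p$, up to a universal constant, with probability greater than $\delta$. Every example has one task.

**Memorization terms.** Proposition 3.2(a) gives $n\min\{\beta,\beta'\}$. On the same task, $L=\min\{\beta',\beta''\}\mathbf 1\{z\in\mathcal S\}$ gives $\min\{\beta',\beta''\}$ almost surely.

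**Sampling terms.** On $\mathcal Z=\{0,v\}$, take $H=G=M=|y-y'|$ and
$$L=\beta'\sum_{y\in\mathcal S}y+\beta''z. \tag{6}$$
The gap is $\kappa$ times the centered mean of the $N$ samples. For $v=1$ and a uniform task, Lemma B.2 with $s=\min\{N,t/3\}$ gives $\kappa\varepsilon_\infty(N)$.

For $p<\infty$, give mass $2\delta/N$ to $v=(N/(4\delta))^{1/p}$. Then $\mathbb E|y-y'|^p\le1$. With probability at least $1-e^{-2\delta}>\delta$, some sample equals $v$, and the gap is then at least $\kappa v(1-2\delta)/N$.

**A stable selector.** Suppose that $U_1(\mathbb S),\dots,U_d(\mathbb S)$ each change by at most $1/h$ when one sample is replaced. For $B\ge0$ and functions $\chi_k(\mathcal S,z)\in[0,1]$, define
$$\omega_k=\min\Big\{B,\ \frac{\beta h}2\big(U_k-\max_{k'\ne k}U_{k'}\big)_+\Big\},\qquad L=\max_k\omega_k\chi_k. \tag{7}$$
Replacing one sample of $\mathbb S$ changes $L$ by at most $\beta$. Changing $(\mathcal S,z)$ changes $L$ by at most $B$ times the largest change of a $\chi_k$. On the event (2),
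$$L=\omega_k\chi_k\quad\text{with}\quad\omega_k\ge\min\{B,\beta hl/20\}. \tag{8}$$

In the two remaining examples the task is uniform on $\{0,1\}^d$, with $d$ supplied by Theorem 2.3. Write $T_k(\mathcal S)=\sum_{y\in\mathcal S}y(k)$.

**The term $\min\{\beta t,\beta''\}$.** Let $l=\lfloor t/7\rfloor\ge1$. If $l>N/400$, this term is $\lesssim\kappa\varepsilon_\infty(N)$, which is already attained.

Otherwise use the $N$ samples as the rows in Theorem 2.3, with $\pi=1/2$. In (7), take $h=1$, $B=\beta''$ and $\chi_k=z(k)$. Assumption 3.1 holds with unit envelopes. With probability at least $80^{-l}>\delta$, the gap is at least $(0.6-0.5)\omega_k\gtrsim\min\{\beta'',\beta t\}$.

**The second term of $\Psi_p$.** Assume $\beta'>0$. We attain
$$\Gamma_s=\sqrt{ns}\,\min\{\beta',\beta t/s\}\qquad\text{for every }s\in[1,n].$$
This suffices. Indeed, if $s$ is the point of $[1,n]$ nearest to $\beta t/\beta'$, then $\Gamma_s$ equals $\sqrt n\,\beta t$, $\sqrt{n\beta\beta't}$ or $n\beta'$.

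Let $l=\lfloor t/(7s)\rfloor$. If $l=0$, then $\Gamma_s\le7n\min\{\beta,\beta'\}$. If $l>m/400$, then $s\lesssim t/m$, so $\Gamma_s\lesssim n\beta'\varepsilon_\infty(N)$. Both quantities are already attained.

Otherwise put
$$h=\sqrt{ns}/8,\qquad\chi_k(\mathcal S)=\min\{1,(T_k(\mathcal S)-n/2)_+/h\},\qquad Y_{jk}=\chi_k(\mathcal S_j),\qquad B=\beta'h.$$
Then (7) satisfies Assumption 3.1 with unit envelopes. Symmetry gives $\mathbb EY_{jk}\le1/2$, and Lemma B.2 permits $\pi=e^{-3s}$. The event (2) has probability at least $(\pi/40)^l>e^{-7sl}\ge\delta$. On it, (8) gives
$$\Delta_{\rm seen}\ge0.1\,\omega_k\gtrsim h\min\{\beta',\beta l\}\gtrsim\Gamma_s.\qquad∎$$

### C.3 Proof of Theorem 3.4: Upper Bound

Fix $r=(2+\min\{p,4\})/2$, so that $2<r<p$. Let $V=[m]\times[n]$, let $x$ be uniform on $\{\pm1\}^V$, and let $\mathbf x_j$ be its $j$-th block. Write $a\sim b$ when $a$ and $b$ lie in the same block.

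**Lemma C.1.** *Let $w_a\ge1$ be fixed weights, and put $\Theta=(N^{-1}\sum_aw_a^r)^{1/r}$. Suppose that:*

- *$f_j:\{\pm1\}^V\times\{\pm1\}^n\to\mathbb R$ changes by at most $\beta w_b$ when coordinate $b$ of its first argument is flipped, and by at most $\beta'w_{ji}$ when coordinate $i$ of its second argument is flipped;*
- *$|u_a|\le\beta''w_a$, and flipping $x_b$ changes $u_a(x)$ by at most $2(\beta+\beta'\mathbf 1\{a\sim b\})w_b$.*

*Then*
$$X_1=\frac1m\sum_j[f_j(x;\mathbf x_j)-f_j(x;-\mathbf x_j)],\qquad X_2=\frac1N\sum_ax_au_a(x)$$
*satisfy $\|X_1\|_t+\|X_2\|_t\lesssim\Theta\Psi_\infty$.*

*Proof.* Suppose $v_1,\dots,v_k\ge1$ and $k^{-1}\sum v_i^r\le\Theta^r$. Let $k_s$ count the $v_i$ in $[2^s,2^{s+1})$. Since $k_s\le k\min\{1,(\Theta2^{-s})^r\}$ and $r>2$,
$$\sum_s2^sk_s\le\Theta k,\qquad\sum_s2^s\sqrt{k_s}\lesssim\Theta\sqrt k. \tag{9}$$
This applies to the weights $w_a$, and to the block weights $v_j=(n^{-1}\sum_iw_{ji}^2)^{1/2}$.

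*Step 1: the bias of $X_1$.* Let $x^{[j]}$ be $x$ with block $j$ set to all ones. Put
$$g_j=f_j(x^{[j]};\mathbf x_j)-f_j(x^{[j]};-\mathbf x_j),\qquad W=\frac1m\sum_jg_j.$$
Then $|X_1-W|\le2n\beta\Theta$. The function $g_j$ has mean zero over block $j$. Flipping $x_b$ changes it by at most $2\beta'w_b$ if $b$ is in block $j$, and by at most $2\beta w_b$ otherwise.

*Step 2: an exponential bound for $W$.* Let $J_s=\{j:2^s\le v_j<2^{s+1}\}$, and condition on all blocks outside $J_s$. By (4), the functions $(g_j)_{j\in J_s}$ satisfy (1) with $\sigma\lesssim2^s\sqrt n\,\beta$.

The sum $\sum_{j\in J_s}\mathbb E[g_j\mid\mathbf x_j]$ is centered and has bounded differences $2\beta'w_b$. Theorem 2.1 and (4) therefore give
$$\Big\|\sum_{j\in J_s}g_j\Big\|_t\lesssim2^s\sqrt n\,\big(\beta t|J_s|+\beta'\sqrt{t|J_s|}\big).$$
This holds for every value of the other blocks, hence also unconditionally. Summing by (9),
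$$\|W\|_t\lesssim\Theta\big(\sqrt n\,\beta t+\beta'\sqrt{nt/m}\big). \tag{10}$$

*Step 3: a Gaussian bound for $W$.* The function $W$ has bounded differences $2\gamma w_b$, where $\gamma=\beta+\beta'/m$. Tilt the uniform measure by $e^{\lambda W}$, where $\lambda\in\mathbb R$. Fix all blocks except $j$. Let $Q$ be the tilted conditional law of block $j$, let $P$ be its uniform law, and put $D=\mathrm{KL}(Q\|P)$.

By Jensen's inequality and (4),
$$D\le\lambda(\mathbb E_QW-\mathbb E_PW)\le|\lambda|\gamma v_j\sqrt{2nD}.$$
Thus $\sqrt{2D}\le2|\lambda|\gamma v_j\sqrt n$. Since $\mathbb E_Pg_j=0$, another use of (4) gives $|\mathbb E_Qg_j|\le2|\lambda|n\gamma\beta'v_j^2$.

Averaging over the other blocks and over $j$,
$$\Big|\frac{d}{d\lambda}\log\mathbb Ee^{\lambda W}\Big|\le2|\lambda|n\gamma\beta'\Theta^2.$$
So $W$ is sub-Gaussian, and
$$\|W\|_t\lesssim\Theta\big(\sqrt{n\beta\beta't}+\beta'\sqrt{nt/m}\big). \tag{11}$$
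Step 1, (10), (11) and the pointwise bound $|X_1|\le n\beta'\Theta$ prove the claim for $X_1$.

*Step 4: the sum $X_2$.* Let $V_s=\{a:2^s\le w_a<2^{s+1}\}$. Say it has $N_s$ elements, of which $n_j\le n$ lie in block $j$. Condition on the signs outside $V_s$, and apply Lemma B.1 to the functions $2^{-s-1}u_a$, $a\in V_s$.

If $I\subseteq V_s$ has $k$ elements, $k_j$ of them in block $j$, then each factor of $K$ coming from block $j$ is at most $4\lambda(\beta k+\beta'k_j)$. Hence
$$K\le\sum_{k\ge0}4^{-k}\prod_j\sum_{l\ge0}\frac{\big(16\lambda n_j(\beta k+\beta'l)\big)^l}{l!}.$$
For $a\ge0$ and $0\le b\le1/(4e)$,
$$\sum_{l\ge0}\frac{(a+bl)^l}{l!}\le e^{2a}+\sum_{l\ge1}(2eb)^l\le e^{2a+4eb}.$$
If $200\lambda(N_s\beta+n\beta')\le1$, it follows that
$$K\le\sum_k4^{-k}e^{32\lambda N_s\beta k+174\lambda N_s\beta'}\le2e^{174\lambda N_s\beta'}.$$
For these $\lambda$, the sum $U=2^{-s-1}\sum_{a\in V_s}x_au_a$ therefore satisfies
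$$\mathbb Ee^{\pm\lambda U}\le2\exp\big(174\lambda N_s\beta'+\lambda^2N_s\beta''^2/2\big).$$
Chernoff's bound gives
$$\|U\|_t\lesssim N_s(\beta t+\beta')+tn\beta'+\beta''\sqrt{tN_s}.$$
If $t\le N_s$, then $tn\beta'\le n\beta'\sqrt{tN_s}$. If $t>N_s$, then $|U|\le\beta''\sqrt{tN_s}$ pointwise. In both cases,
$$\|U\|_t\lesssim N_s(\beta t+\beta')+\kappa\sqrt{tN_s}.$$
By (9) and the pointwise bound $|X_2|\le\beta''\Theta$,
$$\|X_2\|_t\lesssim\Theta\min\big\{\beta'',\ \beta t+\beta'+\kappa\sqrt{t/N}\big\}\lesssim\Theta\Psi_\infty.\qquad∎$$

**Reduction to the cube.** For each $a=(j,i)$, draw $y_a^+,y_a^-\sim\mathcal D_j$, independently of each other and of everything else. Put $\mathbb S(x)=(y_a^{x_a})_a$ and $\mathcal S_j(\mathbf v)=(y_{ji}^{\mathbf v_i})_i$. Define
$$f_j(x;\mathbf v)=\mathbb E_{z\sim\mathcal D_j}L(\mathbb S(x);\mathcal S_j(\mathbf v),z),$$
$$u_a(x)=L(\mathbb S(x);\mathcal S_j(\mathbf x_j),y_a^+)-L(\mathbb S(x);\mathcal S_j(\mathbf x_j),y_a^-).$$
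Since $\mathbb S(-x)$ is an independent copy of $\mathbb S(x)$,
$$\Delta_{\rm seen}(\mathbb S(x))=\mathbb E[X_1+X_2\mid x,\mathbb S(x)]. \tag{12}$$
Given the pairs, Lemma C.1 applies with $w_a=\max\{1,H,G,M\}$ evaluated at $(y_a^+,y_a^-)$. For $p=\infty$ we have $\Theta=1$. Then $\|\Delta_{\rm seen}\|_t\lesssim\Psi_\infty$, and Markov's inequality finishes the proof.

**Heavy weights.** Let $p<\infty$, so that $\sum_a\mathbb Ew_a^p\le4N$. Call $a$ *heavy* if $w_a>N^{1/p}$, and let $Y$ be the sum of the heavy weights. Then $\mathbb EY\le4N^{1/p}$, and (5) gives $\|Y\|_p\lesssim N^{1/p}$.

Condition on the pairs and on the heavy signs. Set the heavy coordinates of the second argument of each $f_j$ to $+1$, and replace $u_a$ by $0$ for heavy $a$. Let $X'$ be the resulting value of $X_1+X_2$. The remainder $X''=X_1+X_2-X'$ satisfies
$$|X''|\le\beta'Y/m+\beta''Y/N=\kappa Y/N,\qquad\text{so}\qquad\|X''\|_p\lesssim\kappa N^{1/p-1}.$$
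The heavy entries of $\mathbb S(x)$ are held fixed rather than replaced, so $\beta$ does not appear here.

The modified functions depend only on the remaining signs. Lemma C.1 therefore applies conditionally to $X'$ with the heavy weights reset to $1$. Let $\Theta$ be computed from these weights. Then $\|X'\|_t\lesssim\Psi_\infty\|\Theta\|_t$, and there are two cases.

- If $t\le p\log N$, then (5) gives $\|\Theta^r\|_t\lesssim1+tN^{r/p-1}\lesssim1$.
- If $t>p\log N$, then $\Theta\Psi_\infty\le3\kappa N^{1/p}\le3\kappa N^{-1}(N/\delta)^{1/p}$.

In both cases $\|X'\|_t\lesssim\Psi_p$. The conditional expectation in (12) contracts both norms. Markov's inequality, applied to each part, shows that with probability at least $1-\delta$,
$$|\Delta_{\rm seen}|\le2e\|X'\|_t+(2/\delta)^{1/p}\|X''\|_p\lesssim\Psi_p.\qquad∎$$

### C.4 Proof of Theorem 3.7

**Upper bound.** Since $\Xi_{1/\sqrt n}\le\Psi_\infty$, we may enlarge $\rho$ and assume $\rho\ge n^{-1/2}$. Theorem 3.4, applied given the tasks, bounds $\Delta_{\rm seen}$.

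Fix a task $\mathcal D_0$ in the set carrying $\mu$. Write $\bar L(\mathbb S;\mathcal D)-\bar L(\mathbb S;\mathcal D_0)=\phi_1+\phi_2$, where
$$\phi_1=(\mathbb E_{\mathcal S\sim\mathcal D^n}-\mathbb E_{\mathcal S\sim\mathcal D_0^n})\,\mathbb E_{z\sim\mathcal D_0}L,\qquad\phi_2=\mathbb E_{\mathcal S\sim\mathcal D^n}(\mathbb E_{z\sim\mathcal D}-\mathbb E_{z\sim\mathcal D_0})L.$$
By optimal coupling of each coordinate, each $\phi$ is bounded by $B$ and changes by at most $b$ when one sample of $\mathbb S$ is replaced. Here
$$(B,b)=(n\rho\beta',\,2\beta)\ \text{ for }\phi_1,\qquad(B,b)=(\rho\beta'',\,2\rho\beta)\ \text{ for }\phi_2.$$
Let $\tilde\phi=\phi-\mathbb E_{\mathcal D\sim\mu}\phi$. Then $\Delta_{\rm new}-\Delta_{\rm seen}$ is the sum of the two quantities $\Gamma=m^{-1}\sum_j\tilde\phi(\mathbb S;\mathcal D_j)$.

Put $Z_j=(\mathcal D_j,\mathcal S_j)$. Obtain $g_j$ from $\tilde\phi(\mathbb S;\mathcal D_j)$ by integrating the $j$-th dataset against $\mathcal D_0^n$. Then $\mathbb E_{\{j\}}g_j=0$ and $|g_j|\le2B$. Coupling and (4) give
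$$\|\tilde\phi(\mathbb S;\mathcal D_j)-g_j\|_t\lesssim b(n\rho+\sqrt{nt})\lesssim tbn\rho.$$

To verify (1), fix $I\not\ni j$ and the blocks outside $I$. Given the tasks in $I$, the function $g_j$ has bounded differences $2b$ in $n|I|$ independent samples. Its conditional mean has bounded differences $2bn\rho$ in the $|I|$ tasks. So (1) holds with $\sigma\lesssim b(\sqrt n+n\rho)\lesssim bn\rho$.

Apply Theorem 2.1, use (4) for $\sum_j\mathbb E[g_j\mid Z_j]$, and note that $|\Gamma|\le2B$. This gives
$$\|\Gamma\|_t\lesssim\min\{B,tbn\rho\}+B\varepsilon_\infty(m).$$
The two choices of $(B,b)$ contribute $O(\Xi_\rho)$. Markov's inequality and a union bound finish the proof, since halving $\delta$ changes the rates only by a constant factor.

**Lower bound.** Section C.2 attains $\Psi_\infty$ with one task. If $n\rho<10^4$, then $\rho\le\sqrt\rho<100/\sqrt n$, so $\Xi_\rho\lesssim\Psi_\infty$. Assume therefore that $n\rho\ge10^4$.

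Index the tasks by a uniform $\theta\in\{0,1\}^d$. A sample from task $\theta$ is $\theta$ with probability $\rho$, and is the zero vector otherwise. This family has diameter at most $\rho$. Moreover $T_k(\mathcal S_j)=c_j\theta_j(k)$, where $c_j\sim\mathrm{Bin}(n,\rho)$ is independent of $\theta_j$.

For the last term of $\Xi_\rho$, take $d=1$, the loss (6), and $s=\min\{m,t/4\}$. By Lemma B.2, $\sum_j\theta_j\ge m/2+\sqrt{ms}/8$ with probability greater than $e^{-3s}$. Given the tasks, $\sum_jc_j\theta_j$ has standard deviation at most $\sqrt{N\rho}\le n\rho\sqrt m/100$. By Cantelli's inequality, with probability greater than $e^{-3s}/2\ge\delta$,
$$\Delta_{\rm new}\ge\kappa\rho\sqrt{s/m}\,\big(\tfrac18-\tfrac1{100}\big)\gtrsim\kappa\rho\,\varepsilon_\infty(m).$$

For the other two terms, let $l=\lfloor t/7\rfloor$. If $l>m/400$, both are $\lesssim\kappa\rho\,\varepsilon_\infty(m)$. Otherwise put
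$$h=0.9n\rho,\qquad\psi_k(\mathcal S)=\min\{1,T_k(\mathcal S)/h\},\qquad Y_{jk}=\psi_k(\mathcal S_j).$$
Then $\mathbb EY_{jk}\le1/2$, and Chebyshev's inequality gives $\mathbb P(c_j<h)\le100/(n\rho)\le0.01$. Theorem 2.3 applies with $\pi=1/2$, so (2) has probability at least $80^{-l}>\delta$. We use (7) in two ways, each satisfying Assumption 3.1 with unit envelopes.

- Take $\chi_k=\psi_k$ and $B=\beta'h$. On (2), $\Delta_{\rm new}\ge0.1\,\omega_k\gtrsim n\rho\min\{\beta',\beta t\}$.
- Take $\chi_k=z(k)$ and $B=\beta''$. On (2), the empirical mean of $\chi_k$ is at least $hU_k/N\ge0.54\rho$, while its population mean is $\rho/2$. So $\Delta_{\rm new}\ge0.04\rho\,\omega_k\gtrsim\rho\min\{\beta'',n\rho\beta t\}$. ∎

### C.5 Proof of Corollary 3.9

Regard each dataset as one i.i.d. observation, with loss $\Lambda(\mathbb S;\mathcal S)=n^{-1}\sum_iL(\mathbb S;\mathcal S,z^i)$. By Minkowski's inequality, replacing a training dataset has an envelope of $L_p$ norm at most $n\beta$. Replacing $\mathcal S$ has an envelope of $L_p$ norm at most $\kappa$.

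Apply Theorem 3.4 with one observation per task and coefficients $(n\beta,0,\kappa)$. With probability at least $1-\delta$,
$$|\widehat R-\mathbb E_{\mathcal S}\Lambda(\mathbb S;\mathcal S)|\lesssim\min\{n\beta t,\kappa\}+\kappa\varepsilon_p(m).$$
For fixed $\mathbb S$, the difference $|\mathbb E_{\mathcal S}\Lambda-\mathbb E_{\mathcal D}\bar L|$ is at most $\beta''$, by replacing the test point. It is also at most $\beta'$, by exchanging $z^i$ with the fresh test point. This proves the upper bound.

Theorem 3.7 with $\rho=1$ attains every term except the polynomial one. For that term, use (6) with point-mass tasks, located at $(m/(4\delta))^{1/p}$ with probability $2\delta/m$ and at $0$ otherwise. The computation in Section C.2 applies with $m$ in place of $N$. ∎
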